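\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\De}{De}
\DeclareMathOperator{\Ae}{Ae}

\title{On the Efficiency of D-Optimal Saturated Designs for Almost All Large Sets of Effects in $2^k$-Factorial Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic efficiency of the best design for a typical large set of effects in a $2^k$-factorial experiment. Let $k\to\infty$, let $p\le 2^k$ grow faster than every power of $k$, and put $\rho=p/2^k$. For almost all sets of $p$ effects, with no restriction on their orders, the D-optimal saturated design has efficiency $(1-\rho)^{(1-\rho)/\rho}+o(1)$ relative to Hadamard's bound. The limit is $1/2$ when $\rho=1/2$ and $1/e$ when $\rho\to0$. For the same sets we find the optimal D-efficiency for every number of runs between $p$ and $2^k$. If $\rho$ stays away from $1$, we also find the optimal A-efficiency, which tends to zero for saturated designs. Finally, we construct explicit hierarchical models with the same asymptotic D-efficiency. In particular, $1/e$ is the largest saturated D-efficiency that can be guaranteed for all models.
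\end{abstract}

\section{Introduction}

Suppose that $p$ of the $N=2^k$ effects of a two-level factorial experiment are of interest and that the others are negligible. We call the set $B$ of these effects the \emph{model}. An experiment with $n$ runs gives observations $Y=D\beta+\epsilon$, where $D$ is an $n\times p$ matrix with entries $\pm1$. The design is \emph{saturated} if $n=p$ and $D$ is non-singular, and it is \emph{D-optimal} if it maximizes $\det(D^\top D)$. By Hadamard's inequality, its D-efficiency $\det(D^\top D)^{1/p}/n$ is at most $1$. Unconstrained matrices come close to this bound: the maximal determinant $\Theta_p$ of a $\pm1$ matrix of order $p$ satisfies $\Theta_p^{2/p}/p\to1$ \cite{CL}. In a design matrix, however, the column of an interaction must be the Schur (entrywise) product of the columns of its factors.

Hedayat and Pesotan \cite{HP1,HP2} studied this constraint for selected two-factor interactions, and Hedayat and Zhu \cite{HZ} gave a search algorithm. Domagni, Hedayat and Sinha \cite{DHS} treated the class $\mathcal G(k,1)$ of saturated designs for the mean, the main effects and the two-factor interactions of one factor $F_1$. They showed that its maximal determinant is $2^k\Theta_k^2$, and observed that this \emph{local} maximum can fall below the \emph{global} maximum $\Theta_{2k}$. In \cite{DHS2} they considered saturated designs for an arbitrary model. In $\mathcal G(k,1)$ the optimal efficiency still tends to $1$, which leaves open how much the constraint can cost and how much it usually costs. We answer these two questions. Put
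\[
\psi(x)=(1-x)^{(1-x)/x},\qquad \psi(0)=1/e,\quad \psi(1)=1 .
\]
\begin{enumerate}
\item A classical averaging argument shows that, as $p\to\infty$, every model has for each $p\le n\le N$ a design with D-efficiency at least $\psi(p/N)/\psi(p/n)-o(1)$. We construct hierarchical models for which no design does asymptotically better (Theorem \ref{explicit}). It follows that the infimum over all models of the optimal saturated efficiency is exactly $1/e$.
\item Our main result is that this worst case is also the typical case. Assume that
\begin{equation}\label{growth}
k\to\infty,\qquad p\le N,\qquad \log p/\log k\to\infty .
\end{equation}
Then for all but a fraction $o(1)$ of the sets of $p$ effects, and for all $p\le n\le N$ simultaneously, the optimal D-efficiency is
\[
\psi(p/N)/\psi(p/n)+o(1)
\]
(Theorem \ref{mainD}). If also $\limsup p/N<1$, the optimal A-efficiency is $(1-p/n)/(1-p/N)+o(1)$ (Theorem \ref{mainA}). The optimum is over all designs, regular or not, with repeated runs allowed. One may require the model to contain the mean, the main effects and all two-factor interactions, but the orders of its other effects are unrestricted.
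\end{enumerate}

Our approach to the second part is to show that a design cannot be tailored to a random model. For all designs with $O(p)$ runs at once, the eigenvalue distribution of $D^\top D/p$ is close to its average over models (Theorem \ref{uniform}). A direct union bound cannot give this, since there are as many sets of $p$ runs as there are models. We instead control the gradient of $\tr(D^\top D)^j$ with respect to the model by means of a small sample of the runs. The sample is accurate when certain vectors have no large entries, and the two statements are proved together by induction on $j$. The sampling is Maurey's empirical method, as used in \cite{RV}. The idea of controlling a function through the complexity of its gradients comes from \cite{CD,Eldan}.

We recall the closest results on submatrices of Fourier and Hadamard matrices. Farrell \cite{Farrell} found the limiting singular value distribution when the rows and columns are both random. The restricted isometry theorem \cite{RV} is uniform over sets of runs, but these must be smaller than $p$ by logarithmic factors, so it does not reach saturated designs. Dong and Rudelson \cite{DR} proved that a matrix with independent identically distributed subgaussian entries and subexponentially many columns contains, with high probability, no well-conditioned square submatrix of full height. The averaging bound for general systems of vectors is studied in \cite{PS}. For characters, special sets on which every basis is badly conditioned were constructed by Ferguson, Mayeli and Sothanaphan \cite{FMS} and, on the real line, by Kozma, Nitzan and Olevskii \cite{KNO}. Our results apply to almost all sets in the range \eqref{growth}, and they give the exact constants.

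\section{A bound for every model and construction of extremal models}

\subsection{Preliminaries}

We begin with an example. Let $k=4$, and consider a saturated design for the seven effects $F_0,F_1,F_2,F_{12},F_3,F_4,F_{34}$, where $F_0$ is the mean. Let $\mathcal V\subset\mathbb R^7$ be the span of the first four columns. Schur multiplication by $F_1$ or by $F_2$ is an isometry that preserves $\mathcal V$. Hence $F_3,F_{13},F_{23},F_{123}$ are equally far from $\mathcal V$, and similarly with $F_4$ or $F_{34}$ in place of $F_3$. The columns of all sixteen effects form a matrix with orthogonal rows, so their squared distances from $\mathcal V$ add up to $16(7-4)=48$. The squared distances of $F_3,F_4,F_{34}$ therefore add up to $12$, and
\[
\det(D)^2\le 7^4\cdot4^3=392^2,\qquad\text{whereas}\qquad \Theta_7=576 .
\]

\begin{remark}
The block form of $\mathcal G(k,1)$ in \cite{DHS} arises because multiplication by $F_1$ preserves the whole model. In the example it preserves only a part of the model, and this forces a loss. A related translation argument is used in \cite{KNO}.
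\end{remark}

\begin{defn} We use the following notation.
\begin{enumerate}
\item Runs $a$ and effects $f$ are elements of $\Gamma=\mathbb F_2^k$, and $\chi_f(a)=(-1)^{a\cdot f}$. A model is a set $B\subseteq\Gamma$ of size $p\ge1$. It is \emph{hierarchical} if it is closed under deleting factors from an effect.
\item A design with $n$ runs is a function $w:\Gamma\to\{0,1,2,\dots\}$ with sum $n$, and $\Lambda$ is its support. The matrix $D$ has $w(a)$ copies of the row $(\chi_f(a))_{f\in B}$. For every $f\in\Gamma$ we put $x_f=(\sqrt{w(a)}\,\chi_f(a))_{a\in\Lambda}$.
\item With maxima over designs with $n$ runs, and with singular designs given efficiency zero,
\[
\Delta_n(B)=\max\det(D^\top D),\quad \De_n(B)=\frac{\Delta_n(B)^{1/p}}n,\quad
\Ae_n(B)=\max\frac{p}{n\tr (D^\top D)^{-1}} .
\]
\item For $0\le p\le n\le N$ we put
\[
Q_{n,p}=N^p\binom np\Big/\binom Np=\prod_{i=0}^{p-1}\frac{N(n-i)}{N-i}.
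\]
\end{enumerate}
\end{defn}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Three observations will be used repeatedly.
\begin{enumerate}
\item The matrix $D^\top D$ is the Gram matrix of $(x_f)_{f\in B}$. Moreover $|x_f|^2=n$ and $x_{f+t}=\diag(\chi_t)\,x_f$.
\item Orthogonality of characters gives $\sum_{f\in\Gamma}x_fx_f^\top=N\diag(w)$. Since $w\ge1$ on $\Lambda$, every positive semidefinite matrix $P$ satisfies
\begin{equation}\label{resid}
\sum_{f\in\Gamma}\big(|x_f|^2-x_f^\top Px_f\big)\le N(n-\tr P).
\end{equation}
\item For $M\ge p$, the number $\binom Mp(p/M)^p(1-p/M)^{M-p}$ is the largest probability of a binomial distribution with variance at most $p$. It therefore lies between $c/\sqrt p$ and $1$, with $c>0$ absolute. Hence, as $p\to\infty$, uniformly in $p\le n\le N$,
\begin{equation}\label{asym}
Q_{n,p}^{1/p}/n=\psi(p/N)/\psi(p/n)+o(1).
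\end{equation}
\end{enumerate}

\subsection{The averaging bound and hierarchical models that attain it asymptotically}

The first theorem is known; see \cite{PS,dHM,AB}. We include the proof to show that $Q_{n,p}$ is the average determinant over all fractions with $n$ distinct runs.

\begin{theorem}\label{lower}
For every model $B$ and every $p\le n\le N$,
\[
\Delta_n(B)\ge Q_{n,p}\qquad\text{and}\qquad \Ae_n(B)\ge\frac{N(n-p+1)}{n(N-p+1)} .
\]
\end{theorem}

\begin{proof}
Choose $n$ distinct runs uniformly at random. For any $i$ columns of the full factorial, the squares of the $i\times i$ minors add up to $N^i$ by the Cauchy--Binet formula. A given set of $i$ runs is included with probability $\binom ni/\binom Ni$. Thus each principal minor of order $i$ of $D^\top D$ has mean $Q_{n,i}$, and the first inequality follows.

Let $s$ be the sum of the principal minors of order $p-1$, and let $c=pQ_{n,p-1}/Q_{n,p}$. The variable $s-c\det(D^\top D)$ has mean zero and is non-negative for singular designs. Hence some non-singular design has $\tr(D^\top D)^{-1}=s/\det(D^\top D)\le c$.
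\end{proof}

Now let $k=\ell m$, and split the factors into $\ell$ groups of size $m$. Let $B_{\ell,m}$ consist of the effects that omit at least one group entirely. This model is hierarchical and contains all effects of order less than $\ell$. The example above is $B_{2,2}$.

\begin{theorem}\label{explicit}
Let $p=|B_{\ell,m}|=N(1-(1-2^{-m})^\ell)$ and $b=N/2^m$. For $p\le n\le N$,
\[
Q_{n,p}\le\Delta_n(B_{\ell,m})\le\binom{p+b}{b}Q_{n,p}.
\]
\end{theorem}

\begin{proof}
Only the upper bound needs proof. Write $f=(f_1,\dots,f_\ell)$ with $f_i\in\mathbb F_2^m$. Let $C_j$ be the set of $f$ with $f_i=0$ for some $i\le j$, and put $p_j=|C_j|$. Then $p_0=0$, $p_\ell=p$ and $p_j-p_{j-1}\le b$.

Fix a non-singular design, and let $r_j(f)$ be the squared distance from $x_f$ to the span of $\{x_g:g\in C_{j-1}\}$. If $t$ involves only the $j$th group, then $C_{j-1}+t=C_{j-1}$, so the isometry $\diag(\chi_t)$ preserves this span. Thus $r_j(f)$ does not depend on $f_j$. Since $C_j\setminus C_{j-1}=\{f\notin C_{j-1}:f_j=0\}$, the mean of $r_j$ over this set equals its mean over $\Gamma\setminus C_{j-1}$. By \eqref{resid}, with $P$ the projection onto the span, this mean is at most $h(p_{j-1})$, where $h(i)=N(n-i)/(N-i)$.

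Gram--Schmidt orthogonalization and the inequality of arithmetic and geometric means give
\[
\det(D^\top D)\le\prod_{j=1}^\ell\ \prod_{f\in C_j\setminus C_{j-1}}r_j(f)\le\prod_{j=1}^\ell h(p_{j-1})^{p_j-p_{j-1}} .
\]
For $p_{j-1}\le i<p_j$ we have
\[
\frac{h(p_{j-1})}{h(i)}\le\frac{n-i+b}{n-i}\le\frac{p-i+b}{p-i}.
\]
Multiplying over $0\le i<p$ completes the proof.
\end{proof}

\begin{corollary}\label{worst}
If $\ell,m\to\infty$, then $\De_n(B_{\ell,m})=\psi(p/N)/\psi(p/n)+o(1)$ uniformly in $p\le n\le N$. The infimum of $\De_{|B|}(B)$ over all $k$ and all models is $1/e$, and so is the infimum over hierarchical models.
\end{corollary}

\begin{proof}
We have $p/b=\sum_{j=0}^{\ell-1}(1-2^{-m})^j\to\infty$, so $\binom{p+b}b=e^{o(p)}$ and \eqref{asym} applies. If $\ell=m$, then $p/N\to0$ and the saturated efficiency tends to $1/e$. On the other hand, $Q_{p,p}\ge p!>(p/e)^p$ for all $p$.
\end{proof}

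\subsection{Algorithm for the construction of a design with determinant at least $Q_{n,p}$}\label{algo}

The following deletion procedure is standard; compare \cite{dHM,AB}.
\begin{itemize}
\item \textbf{Step 1}: Start with the full factorial, for which $\det(D^\top D)=N^p$.
\item \textbf{Step 2}: While more than $n$ runs remain, delete a row $z^\top$ of $D$ for which $z^\top(D^\top D)^{-1}z$ is smallest.
\end{itemize}
When $s$ runs remain, these quantities add up to $p$, so the deletion multiplies the determinant by at least $1-p/s$. The final determinant is at least $N^p\prod_{s=n+1}^N(1-p/s)=Q_{n,p}$.

\section{Concentration of the information matrix uniformly over designs}

\subsection{Preliminaries}

In this section and the next we assume \eqref{growth}. We first work with models whose effects are selected independently and with designs of bounded replication. An integer $K\ge1$ is fixed.

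\begin{defn} We use the following notation.
\begin{enumerate}
\item $\mathcal D_K$ is the set of designs with $w\le K$ and $1\le n\le Kp$.
\item $S$ and $S'$ are independent random subsets of $\Gamma$. Each contains every effect independently with probability $\rho=p/N$. Their indicators are $\delta_f$ and $\delta'_f$.
\item $y_f=x_f/\sqrt p$ and $G_S=\sum_{f\in S}y_fy_f^\top$. We abbreviate $G_S$ to $G$. For $w\in\mathcal D_K$ we have $|y_f|^2\le K$ and $\|y_f\|_\infty\le\sqrt{K/p}$.
\item $A\lesssim A'$ means that $A\le k^cA'$ for large $k$, where $c$ depends only on $K$ and on the fixed degree $j$ under consideration. By \eqref{growth}, $k^c=p^{o(1)}$.
\end{enumerate}
\end{defn}

We need three lemmas. The first is a crude form of the upper restricted isometry bound of \cite{RV}.

\begin{lemma}\label{norm}
There is a constant $c=c(K)\ge1$ such that, with $L=ck^3$, the following holds with probability $1-O(k2^{-k^2})$:
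\begin{equation}\label{tame}
|S|\le Lp,\qquad\text{and}\qquad \|G_S\|\le L\ \text{ for every } w\in\mathcal D_K .
\end{equation}
\end{lemma}

\begin{proof}
For $w\in\mathcal D_K$ and a unit vector $v\in\mathbb R^\Lambda$, put $z(f)=v^\top x_f$. The mean of $z^2$ over $\Gamma$ is at most $K$. Put $R=\sqrt{Kp}$. Since $\sum_a|v_a|\sqrt{w(a)}\le R$, the function $z$ is a convex combination of the $2N$ functions $f\mapsto\pm R\chi_f(a)$.

Let $\tau\le R$ be one of $1,2,4,\dots$, and put $m=\lceil36kR^2/\tau^2\rceil$. Sample $m$ functions from the convex combination. Hoeffding's inequality and a union bound over $f$ show that some such sample has an average $\tilde z$ with $|z-\tilde z|\le\tau/3$ everywhere. The set $C=\{|\tilde z|\ge2\tau/3\}$ contains $\{|z|\ge\tau\}$. It is contained in $\{|z|\ge\tau/3\}$, so $|C|\le9KN/\tau^2$.

For a given $\tau$, at most $(2N)^m$ sets $C$ arise as $w$ and $v$ vary, and each satisfies $\E\,2^{|S\cap C|}\le e^{9Kp/\tau^2}$. By Markov's inequality, except with probability $2^{-k^2}$, all of them have $|S\cap C|=O(k^2p/\tau^2)$. In the same way $|S|=O(k^2p)$. There are $O(k)$ values of $\tau$, so outside the exceptional events
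\[
p\,v^\top Gv=\sum_{f\in S}z(f)^2\le|S|+\sum_\tau4\tau^2\,\big|S\cap\{|z|\ge\tau\}\big|=O(k^3p).\qedhere
\]
\end{proof}

We call a set $S$ \emph{tame} if it satisfies \eqref{tame}. The next lemma is a version, for polynomials of bounded degree, of an inequality of Pisier \cite{Pisier}. For a function $T$ of the set $S$, put $\partial_fT(S)=T(S\cup\{f\})-T(S\setminus\{f\})$.

\begin{lemma}\label{symm}
Let $\mathcal T$ be a finite family of polynomials of degree at most $j$ in the variables $\delta_f$. Let $\varepsilon_f$ be independent uniform signs, independent of $S$ and $S'$. Then, with $c_j$ depending only on $j$,
\[
\E\max_{T\in\mathcal T}|T(S)-\E T|\le c_j\,\E\max_{T\in\mathcal T}\Big|\sum_{f\in S'}\varepsilon_f\,\partial_fT(S)\Big| .
\]
\end{lemma}

\begin{proof}
Write $T=\sum_{|I|\le j}\beta_I\prod_{f\in I}(\delta_f-\rho)$, and let $T_i$ be the part with $|I|=i$. Then $T-\E T=T_1+\dots+T_j$. Put
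\[
T^*=\sum_{f\in\Gamma}(\delta_f'-\rho)\,\partial_fT(S)=\sum_I\beta_I\sum_{f\in I}(\delta'_f-\rho)\prod_{g\in I\setminus\{f\}}(\delta_g-\rho).
\]
Fix $0<t\le1/2$. Independently for each $f$, let $\delta''_f$ equal $\delta_f$ with probability $t$, equal $\delta'_f$ with probability $t$, and be a fresh independent copy otherwise. The resulting set $S''$ has the law of $S$. Given $S''$, different coordinates are independent, and both $\delta_f-\rho$ and $\delta_f'-\rho$ have mean $t(\delta''_f-\rho)$. Hence $\E[T^*\mid S'']=\sum_iit^iT_i(S'')$, and Jensen's inequality gives
\[
\E\max_T\Big|\sum_{i=1}^jit^iT_i\Big|\le\E\max_T|T^*| .
\]
Take $j$ distinct values of $t$. The matrix $(it^i)$ is invertible, so $T_1+\dots+T_j$ is a linear combination of the $j$ sums on the left, with coefficients depending only on $j$.

Finally, condition on $S$. In the first expression for $T^*$, replace $\rho$ by an independent copy of $\delta_f'$, apply Jensen's inequality, and insert random signs in the symmetric differences. This gives $\E\max|T^*|\le2\,\E\max|\sum_f\varepsilon_f\delta'_f\partial_fT(S)|$.
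\end{proof}

The third lemma estimates a quadratic form from a sample of the runs.

\begin{lemma}\label{sample}
Let $G$ be symmetric, let $G$ and $W$ have norm at most $L$, where $L\ge1$, and let $y$ be a vector. Let $A_1\cdots A_m$ be the word $G^r$ with $r<j$, or the word $G^rWG^{r'}$ with $r+r'<j$. Let $Z_0,\dots,Z_m$ be diagonal matrices whose diagonal entries are all independent, equal to $1/\theta$ with probability $\theta\in(0,1]$ and to $0$ otherwise. Then
\[
\E\big(y^\top Z_0A_1Z_1\cdots A_mZ_my-y^\top A_1\cdots A_my\big)^2
\le(2/\theta)^{j+1}L^{2j}\,|y|^2\max_{0\le i<j}\|G^iy\|_\infty^2 .
\]
\end{lemma}

\begin{proof}
Write $Z_i=I+\Xi_i$. The diagonal entries of the $\Xi_i$ are independent, with mean zero and variance at most $1/\theta$. The difference on the left is a sum, over the non-empty sets $\{i_1<\dots<i_s\}\subseteq\{0,\dots,m\}$, of terms
\[
u^\top\Xi_{i_1}M_1\Xi_{i_2}\cdots M_{s-1}\Xi_{i_s}v,
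\]
where $u=(A_1\cdots A_{i_1})^\top y$, $v=A_{i_s+1}\cdots A_my$ and $M_l=A_{i_l+1}\cdots A_{i_{l+1}}$. Distinct monomials in the entries of the $\Xi_i$ are orthogonal. Hence the terms are uncorrelated, and the second moment of the displayed term is at most
\[
\theta^{-s}\sum_{a_1,\dots,a_s}u(a_1)^2M_1(a_1,a_2)^2\cdots M_{s-1}(a_{s-1},a_s)^2v(a_s)^2 .
\]
The letter $W$ occurs at most once, so one of $u,v$ equals $G^iy$ for some $i<j$. By symmetry, suppose it is $u$. Bound $u(a_1)^2$ by $\|u\|^2_\infty$, and sum over $a_1,a_2,\dots$ in turn. Every row and column of $M_l$ has length at most $\|M_l\|$, so the sum is at most $\|u\|_\infty^2L^{2m}|y|^2$. There are fewer than $2^{m+1}$ terms, and $m\le j$.
\end{proof}

\subsection{Traces of powers}

\begin{defn}
Let $w\in\mathcal D_K$, and let $L$ be as in Lemma \ref{norm}.
\begin{enumerate}
\item A \emph{marked matrix} is a $\Lambda\times\Lambda$ matrix $W$ with $\|W\|\le L$ whose column at each run $a$ has the form $\sigma_ay_{g_a}$, where $\sigma_a\in\{0,1,-1\}$ and $g_a\in\Gamma$. A \emph{test matrix} is either a marked matrix or the identity.
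\item With maxima over $w\in\mathcal D_K$ and over the test matrices $W$ for $w$,
\[
U_j=\E\max_{w,W}\big|\tr(WG^j)-\E\tr(WG^j)\big|,\qquad
V_j=\E\max_w\sum_{f\in S'}\|G^jy_f\|_\infty .
\]
\end{enumerate}
\end{defn}

The family of pairs $(w,W)$ is finite and non-random. Only $W=I$ is needed later; the marked matrices serve to close the induction.

\begin{theorem}\label{moments}
For every fixed $j\ge1$ there is $\eta_j>0$ such that $U_j+V_j\lesssim p^{1-\eta_j}$. In particular, $U_j=o(p)$ under \eqref{growth}.
\end{theorem}

\begin{proof}
The functions of $S$ and $S'$ whose expectations we estimate are bounded by a fixed power of $N$. By Lemma \ref{norm}, the event that $S$ or $S'$ is not tame contributes $o(1)$ to these expectations.

\begin{enumerate}
\item We first show that for $1/p\le\theta\le1$,
\begin{equation}\label{stepone}
U_j\lesssim p\sqrt\theta+\theta^{-(j+1)/2}(V_0+\dots+V_{j-1}).
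\end{equation}
Apply Lemma \ref{symm} to the polynomials $T(S)=\tr(WG_S^j)$, and fix tame sets $S,S'$. Put $s_f=-1$ if $f\in S$ and $s_f=1$ otherwise. Then
\[
\partial_fT(S)=s_f\tr\big(W\big[(G+s_fy_fy_f^\top)^j-G^j\big]\big).
\]
Expansion gives $2^j-1$ terms. Each is a power of $s_f$ times a product of at most $j$ quadratic forms. One of these forms is $y_f^\top G^rWG^{r'}y_f$ with $r+r'<j$, and the others are of the type $y_f^\top G^ry_f$ with $r<j$. Every form lies in the interval $[-KL^j,KL^j]$.

Fix $(w,W)$ and draw $Z_0,\dots,Z_j$ as in Lemma \ref{sample}. Replace each form by its sampled version, truncated to this interval, and call the resulting expression $h(f)$. Then $|h(f)|\lesssim1$. Truncation does not increase the error in a form, and the error in a product is $\lesssim$ the sum of the errors in its factors. Hence
\[
\E_Z\sum_{f\in S'}|h(f)-\partial_fT(S)|\lesssim\theta^{-(j+1)/2}\sum_{r<j}\sum_{f\in S'}\|G^ry_f\|_\infty .
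\]
Let $\Lambda_0$ be the set of runs at which some $Z_i$ is non-zero. Its expected size is at most $(j+1)K\theta p$. By Markov's inequality we can choose the $Z_i$ so that both the total error and $|\Lambda_0|$ are at most three times their expectations. We make such a choice for each $(w,W)$.

The function $h$ involves only entries of $y_f$, $G$ and $W$ whose indices lie in $\Lambda_0$. These entries are
\[
y_f(a)=\sqrt{w(a)/p}\,\chi_f(a),\qquad G(a,b)=\sum_{g\in S}y_g(a)y_g(b),
\]
and $W(a,b)=\sigma_by_{g_b}(a)$ in the marked case. Thus, given $S$, the function $h$ is determined by whether $W=I$ and by the list
\[
\big(a,\ w(a),\ \sigma_a,\ g_a,\ Z_0(a,a),\dots,Z_j(a,a)\big),\qquad a\in\Lambda_0 ,
\]
with the marks omitted when $W=I$. Each item takes $O(k)$ bits. All the chosen functions therefore belong to a family $\mathcal H$ with $\log(2|\mathcal H|)\lesssim\theta p$. The usual maximal inequality for sums of random signs gives
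\[
\E_\varepsilon\max_{h\in\mathcal H}\Big|\sum_{f\in S'}\varepsilon_fh(f)\Big|
\le\max_{h\in\mathcal H}\|h\|_\infty\sqrt{2|S'|\log(2|\mathcal H|)}\lesssim p\sqrt\theta .
\]
Adding the approximation error and averaging over $S,S'$ proves \eqref{stepone}.

\item We next show that for $0<\gamma\le1$,
\begin{equation}\label{steptwo}
V_j\lesssim\gamma p+\gamma^{-2}(\sqrt p+U_j).
\end{equation}
For every $t\in\Gamma$ the set $S+t$ has the law of $S$, and $G_{S+t}=\diag(\chi_t)G_S\diag(\chi_t)$. So $\E G^j(a,b)=\chi_t(a+b)\,\E G^j(a,b)$ for all $t$, and $\E G^j$ is diagonal. Its entries are $\lesssim1$ by Lemma \ref{norm}. A marked matrix has order at most $Kp$ and entries of size at most $\sqrt{K/p}$. Hence
\begin{equation}\label{mean}
|\E\tr(WG^j)|\lesssim\sqrt p\qquad\text{for every fixed marked matrix }W .
\end{equation}

Fix tame sets $S,S'$ and a design $w\in\mathcal D_K$. For $f\in S'$ put $m_f=\|G^jy_f\|_\infty$, and let $a(f)$ be a run at which this maximum is attained. For every run $a\in\Lambda$,
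\[
\sum_{f\in S'}(G^jy_f)(a)^2=(G^jG_{S'}G^j)(a,a)\le L^{2j+1}.
\]
Thus at most $L^{2j+1}\gamma^{-2}$ effects $f\in S'$ satisfy both $a(f)=a$ and $m_f\ge\gamma$.

For each run $a$ of the form $a(f)$, let $g_a$ maximize $m_f$ subject to $a(f)=a$, and let $\sigma_a$ be the sign of $(G^jy_{g_a})(a)$. Put $\sigma_a=0$ for the other runs. The selected effects are distinct members of $S'$, so the matrix $W$ with columns $\sigma_ay_{g_a}$ satisfies $WW^\top\preceq G_{S'}$. It is therefore a marked matrix. Moreover, $\tr(WG^j)$ is the sum of the selected values $m_{g_a}$. It follows that
\[
\sum_{f\in S'}m_f\le\gamma Lp+L^{2j+1}\gamma^{-2}\tr(WG^j).
\]
Bound the last trace by the maximum of its absolute value over all designs and marked matrices, and take expectations. Together with \eqref{mean}, this proves \eqref{steptwo}.

\item We have $V_0\le\sqrt{Kp}$. Suppose that $V_r\lesssim p^{1-\eta}$ for all $r<j$, where $0<\eta\le1/2$. Taking $\theta=p^{-2\eta/(j+2)}$ in \eqref{stepone} gives $U_j\lesssim p^{1-\eta/(j+2)}$. Taking $\gamma=p^{-\eta/(3j+6)}$ in \eqref{steptwo} then gives $V_j\lesssim p^{1-\eta/(3j+6)}$. The theorem follows by induction.\qedhere
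\end{enumerate}
\end{proof}

\subsection{General spectral criteria}

We now return to models with exactly $p$ effects and allow arbitrary replication.

\begin{defn}\label{random}
Let $B_0\subset\Gamma$ be any prescribed set of $o(p)$ effects, possibly empty. A \emph{random model} is a set $B$ chosen uniformly among the sets of $p$ effects that contain $B_0$.
\end{defn}

Under \eqref{growth}, $B_0$ may consist of all effects up to any fixed order.

\begin{theorem}\label{uniform}
Assume \eqref{growth}. Fix $\alpha\ge1$ and a bounded, continuous, monotone function $\varphi$ on $[0,\infty)$. Put $\Phi(w,B)=p^{-1}\tr\varphi(D^\top D/p)$, and let $\overline\Phi(w)$ be its average over all $\binom Np$ sets of $p$ effects. Then a random model $B$ satisfies
\[
\E\max_{w:\ 1\le n\le\alpha p}\big|\Phi(w,B)-\overline\Phi(w)\big|\longrightarrow0 .
\]
\end{theorem}

\begin{proof}
We may assume that $\varphi(0)=0$ and $|\varphi|\le1$. Fix $K\ge\alpha$.
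\begin{enumerate}
\item For $w\in\mathcal D_K$, let $\mu_w$ put mass $1/p$ at each eigenvalue of $G_S$, and let $\bar\mu_w=\E\mu_w$. We use the matrix Chernoff estimate \cite[Lemmas 3.4 and 5.8]{Tropp}: independent random symmetric matrices with $0\preceq X_i\preceq I$ satisfy
\[
\E\tr\exp\Big(\sum X_i\Big)\le\tr\exp\Big((e-1)\sum\E X_i\Big).
\]
Apply it to the matrices $\delta_fy_fy_f^\top/K$. Since $\E G=\diag(w)\preceq KI$, we obtain
\begin{equation}\label{expmom}
\int e^{x/K}\,d\bar\mu_w(x)\le Ke^{e-1}.
\end{equation}

For each $\varepsilon>0$ there is an integer $J$ with the following property. If $\mu,\bar\mu$ are finite measures on $[0,\infty)$, $\bar\mu$ satisfies \eqref{expmom}, and their moments of orders $0,\dots,J$ differ by at most $1/J$, then $|\int\varphi\,d\mu-\int\varphi\,d\bar\mu|\le\varepsilon$. Indeed, suppose there were counterexamples for all $J$. Along a subsequence, the measures $\bar\mu$ would converge weakly, with all their moments, to a measure satisfying \eqref{expmom}. Such a measure is determined by its moments. The measures $\mu$ would then converge weakly to it as well, a contradiction.

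The measures $\mu_w$ and $\bar\mu_w$ have the same mass, which is at most $K$. Theorem \ref{moments} for $W=I$ and $j\le J$, with Markov's inequality, now gives
\begin{equation}\label{bern}
\E\max_{w\in\mathcal D_K}\big|\tr\varphi(G_S)-\E\tr\varphi(G_S)\big|=o(p).
\end{equation}

\item The matrices $G_B$ and $D^\top D/p$ have the same non-zero eigenvalues, so $p\,\Phi(w,B)=\tr\varphi(G_B)$. If two positive semidefinite matrices differ by a matrix of rank $r$, then their values of $\tr\varphi$ differ by at most $r$, by interlacing and the monotonicity of $\varphi$.

Add random effects outside $B_0$ to $S\setminus B_0$, or delete random effects from it, until its size is $p-|B_0|$. Then adjoin $B_0$. This produces a random model $B$ with $\E|B\triangle S|\le\sqrt p+2|B_0|=o(p)$. For every design, $G_B-G_S$ has rank at most $|B\triangle S|$. The same coupling with $B_0=\emptyset$ shows that $\E\tr\varphi(G_S)=p\,\overline\Phi(w)+o(p)$ uniformly in $w$. Hence \eqref{bern} proves the assertion with the maximum restricted to $\mathcal D_K$.

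\item Let $w$ be any design with $n\le\alpha p$. At most $\alpha p/K$ distinct runs have $w(a)>K$. Replacing $w$ by $\min(w,K)\in\mathcal D_K$ changes $D^\top D$ by a matrix of rank at most $\alpha p/K$. It therefore changes each of $\Phi$ and $\overline\Phi$ by at most $\alpha/K$. Since $K$ is arbitrary, the theorem follows.\qedhere
\end{enumerate}
\end{proof}

\section{D-optimal and A-optimal designs for almost all models}

Theorem \ref{uniform} allows us to treat the optimal design as if it had been chosen before the model. What remains is to average over the model for a fixed design.

\subsection{D-optimal designs}

\begin{theorem}\label{mainD}
Assume \eqref{growth}, let $B$ be a random model, and fix $\varepsilon>0$. With probability tending to $1$,
\[
Q_{n,p}\le\Delta_n(B)\le e^{\varepsilon p}\,Q_{n,p}\qquad\text{for all }p\le n\le N .
\]
Consequently $\max_{p\le n\le N}|\De_n(B)-\psi(p/N)/\psi(p/n)|\to0$ in probability.
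\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{lower}, and the last statement follows from \eqref{asym}. For the upper bound, choose $\alpha>1$ with $1-1/\alpha\ge e^{-\varepsilon}$. If $n>\alpha p$, then
\[
\Delta_n(B)\le n^p\le e^{\varepsilon p}(n-p)^p\le e^{\varepsilon p}Q_{n,p}.
\]

Now fix a design $w$ with $p\le n\le\alpha p$, and let $\E_0$ denote the average over all sets of $p$ effects. By the Cauchy--Binet formula, the Gram determinants of the vectors $x_f$, summed over all sets of $i$ effects, give the $i$th elementary symmetric function of the eigenvalues $Nw(a)$ of $\sum_fx_fx_f^\top$. This is $N^i$ times the number of ways to choose $i$ pairwise different runs among the $n$ runs, so it is at most $N^i\binom ni$. Thus the principal minors of order $i$ of $D^\top D$ have average at most $Q_{n,i}$.

The product formula for $Q_{n,p}$ shows that $Q_{n,p-m}\le Q_{n,p}/m!$. Hence, for $\lambda>0$,
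\[
\E_0\det(\lambda pI+D^\top D)\le\sum_{m=0}^p(\lambda p)^m\binom pmQ_{n,p-m}
\le Q_{n,p}\sum_{m\ge0}\frac{(\lambda p^2)^m}{(m!)^2}\le Q_{n,p}\,e^{2p\sqrt\lambda}.
\]
For $R>0$, let $\varphi(x)=\log(\lambda+\min(x,R))$. Since $\varphi(x)\le\log(\lambda+x)$, Jensen's inequality gives
\[
\log p+\overline\Phi(w)\le p^{-1}\log Q_{n,p}+2\sqrt\lambda .
\]
Also $\log x\le\varphi(x)+x/R$ and $\tr(D^\top D/p)=n$. Therefore, for every model $B$,
\[
\frac1p\log\frac{\det(D^\top D)}{Q_{n,p}}\le\Phi(w,B)-\overline\Phi(w)+2\sqrt\lambda+\frac\alpha R .
\]
Choose $\lambda$ and $R$ with $2\sqrt\lambda+\alpha/R\le\varepsilon/2$. By Theorem \ref{uniform}, with probability tending to $1$ the right side is at most $\varepsilon$ for all these designs simultaneously.
\end{proof}

\begin{corollary}\label{sat}
Under \eqref{growth}, the largest determinant of a saturated design for a random model satisfies
\[
\max|\det D|=\big(p\,\psi(p/N)\big)^{p/2}e^{o(p)}
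\]
with probability tending to $1$. In particular, as $k\to\infty$, for all but a fraction $o(1)$ of the $2^N$ sets of effects the D-optimal saturated design has D-efficiency $1/2+o(1)$.
\end{corollary}

\begin{proof}
Take $n=p$ in Theorem \ref{mainD}. Almost all sets of effects have size within $N^{2/3}$ of $N/2$. The theorem holds along every sequence of such sizes, hence uniformly over them, and $\psi(1/2)=1/2$.
\end{proof}

\subsection{A-optimal designs}

\begin{theorem}\label{mainA}
Assume \eqref{growth} and $\limsup p/N<1$, and let $B$ be a random model. Then
\[
\max_{p\le n\le N}\Big|\Ae_n(B)-\frac{1-p/n}{1-p/N}\Big|\longrightarrow0\quad\text{in probability.}
\]
\end{theorem}

\begin{proof}
Put $\kappa=N/(N-p)$, which is bounded. Theorem \ref{lower} gives $\Ae_n(B)\ge\kappa(1-p/n)$. Since $\Ae_n(B)\le1$, the error is at most $1/\alpha$ when $n>\alpha p$. It therefore suffices to prove the upper bound for $n\le\alpha p$ with $\alpha$ fixed.

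Let $\varphi(x)=1/(\lambda+x)$ with $0<\lambda\le1$, and fix a design $w$. Let $C$ be a uniformly chosen set of $p$ effects, and let $f$ be uniform in $C$. For the model $C$, the diagonal entry of $(\lambda I+D^\top D/p)^{-1}$ at $f$ has mean $\overline\Phi=\overline\Phi(w)$. By the Schur complement formula, the reciprocal of this entry is
\[
\lambda+|y_f|^2-y_f^\top Py_f,\qquad P=G_{C\setminus\{f\}}\big(\lambda I+G_{C\setminus\{f\}}\big)^{-1}.
\]
Given $C\setminus\{f\}$, the effect $f$ is uniform on $N-p+1$ values. Since $0\preceq P\preceq I$, every term in \eqref{resid} is non-negative. The conditional mean of the reciprocal is therefore at most $\lambda+\kappa(n-\tr P)/p$. By interlacing,
\[
\tr P\ge\tr G_C(\lambda I+G_C)^{-1}-1=p-\lambda p\,\Phi(w,C)-1 .
\]
Jensen's inequality now gives
\[
1/\overline\Phi\le\lambda+\kappa(n-p+1)/p+\kappa\lambda\overline\Phi .
\]
Either $1/\overline\Phi\le\sqrt\lambda$ or $\lambda\overline\Phi\le\sqrt\lambda$. In both cases
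\[
1/\overline\Phi\le\kappa(n-p+1)/p+2\kappa\sqrt\lambda .
\]
In particular, $\overline\Phi$ is bounded away from zero. By Theorem \ref{uniform}, with probability tending to $1$ the same bound holds for $1/\Phi(w,B)$, up to $o(1)$, for all these designs. For the model $B$ we have $\tr(D^\top D)^{-1}\ge\Phi(w,B)$. Hence
\[
\Ae_n(B)\le\kappa(1-p/n)+2\kappa\sqrt\lambda+o(1)
\]
uniformly in $p\le n\le\alpha p$, and $\lambda$ is arbitrary.
\end{proof}

\begin{corollary}\label{riesz}
Under the assumptions of Theorem \ref{mainA}, $\Ae_p(B)\to0$ in probability, and the smallest condition number of a saturated design matrix for $B$ tends to infinity in probability.
\end{corollary}

\begin{proof}
Take $n=p$. The largest eigenvalue of $D^\top D$ is at least $p$, and the smallest is at most $p/\tr(D^\top D)^{-1}\le p\,\Ae_p(B)$.
\end{proof}

In the terminology of \cite{FMS}, the Riesz ratio of almost every subset of $\mathbb F_2^k$ of such a size tends to infinity.

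\section{Discussion: local and global maximal determinants}

For $\mathcal G(k,1)$, the formula of \cite{DHS} gives the optimal D-efficiency $\Theta_k^{2/k}/k$. The local maximal determinant is thus a fraction $e^{-o(p)}$ of the global one. Corollary \ref{sat} shows that for a random model satisfying \eqref{growth} the fraction is
\[
\psi(p/N)^{p/2}e^{o(p)},
\]
which is exponentially small when $p/N$ stays away from $1$. For these models even an exhaustive search improves on the algorithm of Section \ref{algo} by only $o(1)$ in D-efficiency. A substantial gain requires more runs, and Table \ref{limits} shows how much they give.

\begin{table}[ht]
\centering
\begin{tabular}{|c|ccc|ccc|}
\hline
 & \multicolumn{3}{c|}{Optimal D-efficiency} & \multicolumn{3}{c|}{Optimal A-efficiency}\\
$\lim p/N$ & $n=p$ & $n=1.5p$ & $n=2p$ & $n=p$ & $n=1.5p$ & $n=2p$\\
\hline\hline
$0$ & 0.368 & 0.637 & 0.736 & 0 & 0.333 & 0.500\\
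$1/4$ & 0.422 & 0.731 & 0.844 & 0 & 0.444 & 0.667\\
$1/2$ & 0.500 & 0.866 & 1 & 0 & 0.667 & 1\\
\hline
\end{tabular}
\caption{Limiting efficiencies for a random model under \eqref{growth}.}
\label{limits}
\end{table}

Some growth condition on $p$ is necessary. If $p\le k/2$, then $p$ uniformly chosen effects are linearly independent over $\mathbb F_2$ with probability tending to $1$. Every $\pm1$ matrix of order $p$ is then a design matrix, and the local and global maxima coincide.

\section{Concluding remarks}

For the model of \cite{DHS}, the search for a D-optimal saturated design reduces to Hadamard's maximal determinant problem. For almost all models in the range \eqref{growth}, and for the hierarchical models of Corollary \ref{worst}, the optimum is instead the average of $\det(D^\top D)$ over all fractions, up to a factor $e^{o(p)}$.

These results are asymptotic, and the proof gives no useful error bound for small $k$. Two questions remain open. The first is to locate the transition between $p\le k/2$ and the range \eqref{growth}. The second concerns models chosen at random among effects of bounded order, in particular random graphs of two-factor interactions. Our proof does not cover these, because it uses both \eqref{growth} and the invariance of the law of $S$ under translation.

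\begin{thebibliography}{99}

\bibitem{AB} H. Avron and C. Boutsidis (2013), Faster subset selection for matrices and applications, \emph{SIAM J. Matrix Anal. Appl.} 34, 1464--1499.

\bibitem{CD} S. Chatterjee and A. Dembo (2016), Nonlinear large deviations, \emph{Adv. Math.} 299, 396--450.

\bibitem{CL} G. F. Clements and B. Lindstr\"om (1965), A sequence of $(\pm1)$-determinants with large values, \emph{Proc. Amer. Math. Soc.} 16, 548--550.

\bibitem{dHM} F. R. de Hoog and R. M. M. Mattheij (2007), Subset selection for matrices, \emph{Linear Algebra Appl.} 422, 349--359.

\bibitem{DHS} F. Domagni, A. S. Hedayat and B. K. Sinha (2019), On the study of D-optimal saturated designs for mean, main effects and $F_1$-two-factor interactions for $2^k$-factorial experiments, arXiv:1911.00794.

\bibitem{DHS2} F. Domagni, A. S. Hedayat and B. K. Sinha (2019), On the nature of saturated $2^k$-factorial designs for unbiased estimation of non-negligible parameters, arXiv:1908.03317.

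\bibitem{DR} X. Dong and M. Rudelson (2022), Approximately Hadamard matrices and Riesz bases in random frames, arXiv:2207.07523.

\bibitem{Eldan} R. Eldan (2018), Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations, \emph{Geom. Funct. Anal.} 28, 1548--1596.

\bibitem{Farrell} B. Farrell (2010), Limiting empirical singular value distribution of restrictions of unitary matrices, arXiv:1003.1021.

\bibitem{FMS} S. Ferguson, A. Mayeli and N. Sothanaphan (2019), Riesz bases of exponentials and multi-tiling in finite abelian groups, arXiv:1904.04487.

\bibitem{HP1} A. S. Hedayat and H. Pesotan (1992), Two-level factorial designs for main effects and selected two-factor interactions, \emph{Statist. Sinica} 2, 453--464.

\bibitem{HP2} A. S. Hedayat and H. Pesotan (2007), Tools for constructing optimal two-level factorial designs for a linear model containing main effects and one two-factor interaction, \emph{J. Statist. Plann. Inference} 137, 1452--1463.

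\bibitem{HZ} A. S. Hedayat and H. Zhu (2011), An effective algorithm for searching for D-optimal saturated two-level factorial designs, \emph{J. Stat. Theory Appl.} 10, 209--227.

\bibitem{KNO} G. Kozma, S. Nitzan and A. Olevskii (2021), A set with no Riesz basis of exponentials, arXiv:2110.02090.

\bibitem{PS} A. Pe\l czy\'nski and S. J. Szarek (1991), On parallelepipeds of minimal volume containing a convex symmetric body in $\mathbb R^n$, \emph{Math. Proc. Cambridge Philos. Soc.} 109, 125--148.

\bibitem{Pisier} G. Pisier (1986), Probabilistic methods in the geometry of Banach spaces, in \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 167--241.

\bibitem{RV} M. Rudelson and R. Vershynin (2008), On sparse reconstruction from Fourier and Gaussian measurements, \emph{Comm. Pure Appl. Math.} 61, 1025--1045.

\bibitem{Tropp} J. A. Tropp (2012), User-friendly tail bounds for sums of random matrices, \emph{Found. Comput. Math.} 12, 389--434.

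\end{thebibliography}

\end{document}
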